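\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Certifying 91.4\% of the Optimum for Budgeted\\ Submodular Maximization with Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone submodular maximization with a knapsack constraint cannot be approximated beyond $1-1/e$ with polynomially many queries. Yet data-dependent upper bounds often certify ratios near $0.9$ in experiments where element costs are drawn at random. We prove that this level is attainable for \emph{every} monotone submodular function and \emph{every} budget when the costs are independent and uniform on intervals starting at zero. A polynomial-time algorithm outputs a feasible solution and an always valid upper bound whose expected values have ratio at least $\rho-\eps$, for an explicit constant $\rho=0.91417\ldots$ This constant is exactly the limit of the linear programming bounds of Zhang, Tang and Tang, even with exponentially many base sets. Moreover, no algorithm with subexponentially many queries beats $\sqrt2-1/2=0.91421\ldots$, with or without a certificate.
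\end{abstract}

\section{Introduction}

Coverage, influence maximization and feature selection can all be cast as Monotone Submodular Maximization with a Knapsack constraint (MSMK). Its worst-case approximability is settled. Sviridenko~\cite{Svi} achieved the factor $1-1/e$, and polynomially many value queries cannot give more~\cite{NW78,Von}.

To evaluate a solution on a particular instance, one can compute a \emph{data-dependent} upper bound on the optimum. Balkanski et al.~\cite{BQS} and Chakrabarty and Cote~\cite{CC} did so for a cardinality constraint, and Tang et al.~\cite{Tang} for MSMK. Zhang, Tang and Tang~\cite{ZTT} sharpened the latter bound by removing and slicing strategies. They also combined several base sets in one linear program, of the kind introduced by Nemhauser and Wolsey~\cite{NW81}. On most of their test instances, these unified bounds place a greedy solution within 10\% of the optimum. Their analysis does not predict such a ratio.

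We start from a feature of those experiments. The functions come from real data, but the costs are random. One of the three settings takes 80\% of the costs from $U(1,5)$ and 20\% from $U(0,1)$, and this mixture is $U(0,5)$. We ask what can be certified if the costs are random in this way and the function is adversarial.

Known improvements on $1-1/e$ rest on other assumptions. Sviridenko et al.~\cite{SVW} assume bounded curvature. Filmus et al.~\cite{FSS} study cardinality budgets that are a constant fraction of the ground set. Rubinstein and Zhao~\cite{RZ}, whose work is closest in spirit, keep the function adversarial and randomize a cardinality budget. They compute the ratio $0.6675$ for a budget uniform over a tenfold range, and show that no budget distribution gives more than $0.9087$. Balkanski and Hartline~\cite{BH} post prices to elements with independent random costs. They obtain ratios of at most $1-1/e$ for general submodular functions, measured against the optimal truthful mechanism. We know of no earlier guarantee above $1-1/e$ for arbitrary functions under random costs. Our results are the following.
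\begin{itemize}
\item For every function and budget, we compute a solution and an upper bound whose expectations have ratio at least $\rho-\eps$, where
\[
\rho=1-\max_{0<\sigma<1}(1-\sigma)^{1/\sigma^2}=0.91417\ldots
\]
When single elements have small value, the upper bound is the basic unified bound of~\cite{ZTT} on a new family of base sets.
\item No bound of~\cite{ZTT} guarantees more than $\rho$, even with all base sets and an optimal solution.
\item No algorithm with subexponentially many queries has ratio above $\sqrt2-1/2$. This determines the approximability of MSMK with uniform costs to within $5\cdot10^{-5}$.
\end{itemize}

Several ideas are borrowed. Running a greedy process beyond time $1$ is due to Feldman et al.~\cite{FNS}, and balancing value against cost with increasing weights is due to Feldman~\cite{Fel}. We use exponential weights~\cite{FS}, a potential function in the style of Burkholder's method (see~\cite{FRS}), and a variant of sample-and-prune~\cite{KMVV}.

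Section~\ref{sec:pre} defines the model. Section~\ref{sec:des} develops the algorithm and the bound, Section~\ref{sec:tight} proves the limits, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

Let $V=\{1,\dots,n\}$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. We write $f_S(T)=f(S\cup T)-f(S)$, $f_S(i)=f_S(\{i\})$ and $x^+=\max\{x,0\}$. For a vector $c$, we write $c(S)=\sum_{i\in S}c_i$.

An adversary fixes $f$, a budget $b>0$ and numbers $a_1,\dots,a_n>0$. Then each cost $c_i$ is drawn independently and uniformly from $[0,a_i]$. The algorithm receives $b$, $a$, $c$ and a value oracle for $f$, and computes with exact real numbers. Let $OPT$ maximize $f(S)$ subject to $c(S)\le b$ for the realized costs, and put $\opt=\E f(OPT)$.

For a family $\cB$ of \emph{base sets}, the basic unified bound of~\cite{ZTT} is
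\begin{equation}\label{eq:LP}
\Lambda^{0*}(\cB)=\max_y\ \min_{S\in\cB}\Big(f(S)+\sum_{i}f_S(i)\,y_i\Big).
\end{equation}
Here $y\in[0,1]^V$ satisfies $\sum_ic_iy_i\le b$, and $y_i=0$ if $c_i>b$. This is a linear program, and the indicator vector of $OPT$ shows that $\Lambda^{0*}(\cB)\ge f(OPT)$. We need two standard facts.
\begin{itemize}
\item[(F1)] If a random set $T'\subseteq T$ contains each element of $T$ with probability at least $1-\eta$, then $\E f(T')\ge(1-\eta)f(T)$. Indeed, $f(T')\ge\sum_{i\in T'}f_{T\cap\{1,\dots,i-1\}}(i)$.
\item[(F2)] Add elements of cost at most $b$ in greedy order of $f_S(i)/c_i$, until $c(S)>b$ or none remain. Then $f(S)\le2f(OPT)$ and all remaining densities are at most $f(S)/b$. Hence $\Lambda^{0*}(\{S\})\le4f(OPT)$.
\end{itemize}

Let $s$ minimize $-\ln(1-\sigma)/\sigma^2$ on $(0,1)$. It is the unique positive root of $\sigma/(1-\sigma)+2\ln(1-\sigma)$, a function that starts at zero, decreases and then increases. This function is negative at $1/\sqrt2$, so $s>1/\sqrt2$. Put
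\begin{equation}\label{eq:const}
p=s^2>\tfrac12,\qquad L=-\ln(1-s)=\frac{s}{2(1-s)},\qquad \kappa=\frac Lp.
\end{equation}
Then $s=0.7153\ldots$, $\kappa=2.4554\ldots$ and $\rho=1-e^{-\kappa}$.

\section{Design and analysis of the solution and the bound}\label{sec:des}

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, there is a randomized algorithm with expected running time polynomial in $n$ that outputs a set $S$ and a number $\Lambda$. They always satisfy $c(S)\le b$ and $\Lambda\ge f(OPT)$. For all $f$, $b$ and $a$,
\[
\E f(S)\ \ge\ (\rho-\eps)\,\E\Lambda .
\]
Moreover, there is $\delta^*=\delta^*(\eps)>0$ such that, if $f(\{i\})\le\delta^*\opt$ for all $i$, one can take $\Lambda=\Lambda^{0*}(\cB)$ for a family $\cB$ computed in polynomial time.
\end{theorem}

The first assertion extends to independent costs with non-increasing densities on $[0,\infty)$, provided one can sample as follows. Such a density is a mixture of uniform densities on intervals $[0,a_i]$. Draw $a_i$ from its conditional law given $c_i$, apply the theorem given $a$, and average. For an exponential cost, $a_i$ is $c_i$ plus an independent copy of $c_i$.

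We prove the theorem with $O(\eps)$ in place of $\eps$, for $\eps\le1/10$. The notation $O(\eps)$ hides absolute constants, while $C$ denotes constants that depend only on $\eps$. Set
\[
W=2\eps^{-6},\qquad\lambda_0=e^\kappa\eps,\qquad\lambda_1=(e^\kappa W+1)/\eps .
\]

\subsection{Pricing strategy}

Suppose an element with a uniform cost $u\in[0,1]$ is bought whenever $u$ is below a price $x$. It is bought with probability $x$, but its expected cost is only $x^2/2$. This saving lets a greedy process run until time $\kappa$ instead of time $1$. The difficulty is to set the prices, because the maximizer $y$ in \eqref{eq:LP} depends on all the costs. We give each element its own online rule, based on the following inequality.

\begin{lemma}\label{lem:pot}
There are smooth functions $A,B,D$ of $t\in(0,\kappa]$, with $0\le D\le1$, $A(\kappa)=D(\kappa)=1$ and $B(\kappa)=0$, such that
\begin{equation}\label{eq:drift}
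A'x^2+(2A+B')xv+(B+2D-2)v^2-Bqxv-D'm\ \le\ 0
\end{equation}
whenever $x,v,m\ge0$, $0\le q\le1$ and $v^2\le qm$.
\end{lemma}
\begin{proof}[Proof sketch]
We give the functions explicitly and reduce \eqref{eq:drift} to a sum of squares. The full proof is in Appendix~\ref{app:pot}.
\end{proof}

The rule has a parameter $\mu\in[0,\lambda_1/(2\eps)]$ and runs for $K$ rounds. Let $\Delta=(\kappa-\eps)/K$ and $t_k=\eps+k\Delta$. A \emph{profile} is a function $[0,1]\to[0,1]$ that is constant on each of $N$ equal intervals. In round $k$, the rule announces a profile $\xi_k$ and the \emph{price} $x_k=\int\xi_k$. It then receives a number $h_k\in[0,e^\kappa]$. It starts from $\xi_0=0$. Later, $\xi_k(u)$ will be the chance that an element of cost $u$ has been chosen, and $h_k$ will be its scaled marginal gain.

For profiles $y$ and $\xi$, put $x=\int\xi$ and $P(u)=\int_0^u(1-\xi)$, and define
\[
r(y,\xi)=\int y\,dP,\qquad m(y,\xi)=\int2Py\,dP,\qquad
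\Phi(y,\xi,t)=Ax^2+Bxr+(1-D)m .
\]
The profile $y$ is a guess of how much the linear program uses the element at each cost. Its score after $k$ rounds is
\[
\Psi_k(y)=\sum_{l\le k}h_l\big(\Delta\,r(y,\xi_{l-1})-(x_l-x_{l-1})\big)+\mu\Big(\Phi(y,\xi_k,t_k)-\int_0^1 2u\,y(u)\,du\Big).
\]
In round $k$, let $y_k$ be the average of the $2^N$ zero-one profiles $y$, with weights proportional to $\exp(\sqrt K\,\Psi_{k-1}(y))$. The rule sets
\begin{equation}\label{eq:rule}
\xi_k=\xi_{k-1}+\Delta\,r(y_k,\xi_{k-1})\,\varphi_k,\qquad
\varphi_k=\frac{e^{Ny_k}(1-\xi_{k-1})}{\int e^{Ny_k}(1-\xi_{k-1})}.
\end{equation}
Thus the price rises at the rate of the guessed demand that is still unmet, and the increase is placed where the guess is largest.

\begin{lemma}\label{lem:rule}
For a suitable $N$ and every sufficiently large fixed $K$, both depending only on $\eps$, the following hold for all $\mu$ and $h_1,\dots,h_K$.
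\begin{itemize}
\item[(i)] We have $0=\xi_0\le\dots\le\xi_K\le1-1/C$, and $\xi_k$ is a $C$-Lipschitz function of $(\mu,h_1,\dots,h_{k-1})$.
\item[(ii)] $\displaystyle\int_0^1\Big(\Delta\sum_kh_k(1-\xi_k(u))-2\mu u\Big)^+du\ \le\ \sum_kh_k(x_k-x_{k-1})-\mu x_K^2+\frac{\eps}{W}$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof sketch]
At $y=y_k$, the coefficient of $h_k$ in the score vanishes, and Lemma~\ref{lem:pot} shows that $\Phi$ hardly increases. Exponential weights then keeps every score nearly non-positive. The full proof is in Appendix~\ref{app:rule}.
\end{proof}

Let $\beta_k=(1+\Delta)^{k-1}$ and $\beta=\beta_{K+1}$, so that $\Delta\sum_{k=1}^K\beta_k=\beta-1$. We take $K$ so large that $e^{\kappa-2\eps}\le\beta\le e^\kappa$. Then $1-1/\beta\ge\rho-\eps$.

\subsection{Generating a solution and base sets}

We first treat instances in which the elements worth considering have small values and bounded total value.

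\begin{definition}
Given weights $w_i>0$, let $\omega_i=\min\{a_i,w_i/\eps\}$ and $z_i=\omega_i/a_i$. The instance is \emph{$\delta$-light}, for $\delta\le1$, if $0\le b\le1$, $f(\{i\})\le w_i\le\delta$ for all $i$, and $\sum_iz_iw_i\le W$.
\end{definition}

The normalized cost $u_i=c_i/\omega_i$ has density $z_i$ on $[0,1/z_i]$. If $u_i>1$, then $w_i<\eps c_i$.

Fix $\lambda\in[\lambda_0,\lambda_1]$ and a monotone submodular function $g$ with $g(\emptyset)=0$ and $g(\{i\})\le w_i$. Element $i$ runs its own copy of the rule, with $\mu_i=\lambda\omega_i/(2w_i)$, profiles $\xi_{i,k}$ and prices $x_{i,k}$. We use the rules in two separate processes, both starting from the empty set.
\begin{itemize}
\item The \emph{buying run} sets $S_k=\{i:u_i<x_{i,k}\}$ and feeds back $h_{i,k}=\beta_kg_{S_k}(i)/w_i$.
\item The \emph{certifying run} first draws independent uniform labels $\theta_i\in[0,1]$. It sets $T_k=\{i:u_i\le1,\ \theta_i<\xi_{i,k}(u_i)\}$ and feeds back $h_{i,k}=\beta_kg_{T_k}(i)/w_i$.
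\end{itemize}
The buying run takes an element only when it is cheap, so the linear program could evade its sets by using dearer elements. The certifying run spreads its choices over the costs to prevent this. Averaging over the labels, with the costs fixed, define
\[
\bar g_0=\E_\theta\,\Delta\sum_k\beta_kg(T_k),\qquad
\bar g_i=\E_\theta\,\Delta\sum_k\beta_kg_{T_k}(i),\qquad
Z=\bar g_0+\sum_{i}(\bar g_i-\lambda c_i)^+ .
\]
The number $(Z+\lambda b)/(\beta-1)$ is the value of a dual solution of \eqref{eq:LP} for $g$. The next lemma ties it to the buying run.

\begin{lemma}\label{lem:runs}
$\E Z\le\beta\,\E g(S_K)-\lambda\,\E c(S_K)+\eps$.
\end{lemma}
\begin{proof}
In either run, given the earlier sets, each element not yet chosen joins in round $k$ independently with probability $z_i(x_{i,k}-x_{i,k-1})/(1-z_ix_{i,k-1})$. So the chains $(S_k)$ and $(T_k)$ have the same law.

Fix $i$. Consider the runs in which $i$ is barred from joining, although its rule still receives feedback. Let $h_k,\xi_k,x_k$ be the inputs and outputs of that rule. They are independent of $(u_i,\theta_i)$, and by the same argument they have the same law in the two barred runs. Each true run agrees with its barred version before the round in which $i$ joins. In that round, the sets differ only by $i$.

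If $i$ joins the buying run in round $k$, credit it with
\[
\beta_kg_{S_k\setminus\{i\}}(i)-\lambda c_i=w_i(h_k-2\mu_iu_i).
\]
Integrating over $u_i$, its expected credit is $z_iw_i\,\E\big[\sum_kh_k(x_k-x_{k-1})-\mu_ix_K^2\big]$.

Now consider the certifying run. If $u_i>1$, then $\bar g_i\le e^\kappa w_i\le\lambda c_i$. If $u_i\le1$, the average of $\beta_kg_{T_k}(i)$ over $\theta_i$ is $w_ih_k(1-\xi_k(u_i))$. Jensen's inequality over the other labels gives
\[
\E(\bar g_i-\lambda c_i)^+\le z_iw_i\,\E\int_0^1\Big(\Delta\sum_kh_k(1-\xi_k(u))-2\mu_iu\Big)^+du .
\]
By Lemma~\ref{lem:rule}(ii), this is at most the expected credit of $i$ plus $\eps z_iw_i/W$.

By submodularity, the credits sum to at most $\sum_k\beta_k(g(S_k)-g(S_{k-1}))-\lambda c(S_K)$. Since the two chains have the same law,
\[
\E Z\le\E\sum_k\big((1+\Delta)\beta_kg(S_k)-\beta_kg(S_{k-1})\big)-\lambda\,\E c(S_K)+\eps .
\]
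The sum telescopes to $\beta g(S_K)$.
\end{proof}

\subsection{Meeting the budget}

Lemma~\ref{lem:runs} controls only the expected cost. To obtain concentration, we must prevent a change in one cost from spreading through the rounds to a large part of the solution. We do this by taking $g$ to be a smoothed version of $f$.

\begin{lemma}\label{lem:smooth}
On a $\delta$-light instance, one can sample a list $\cR=(R_1,\dots,R_M)$ of $\mathrm{poly}(n,1/\eps,\log(1/\delta))$ sets, independently of the costs, with the following property. Let $g(S)=\frac1M\sum_lf_{R_l}(S)$. With probability at least $1-\delta$, we have $\frac1M\sum_lf(R_l)\le\eps$ and
\begin{equation}\label{eq:smooth}
\sum_{i\notin S\cup S'}z_i\,|g_S(i)-g_{S'}(i)|\le C\,w(S\triangle S')\qquad\text{for all }S,S'\subseteq V.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stable}
If the instance is $\delta$-light and $g$ satisfies \eqref{eq:smooth}, then $c(S_K)$ and $Z$ have variance at most $C\delta$, and $\E c(S_K)$ is $C$-Lipschitz in $\lambda$.
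\end{lemma}
\begin{proof}[Proof sketch]
For Lemma~\ref{lem:smooth}, each $R_l$ is a sparse random set of random intensity. For Lemma~\ref{lem:stable}, condition \eqref{eq:smooth} lets the disagreement between two coupled runs grow by only a constant factor per round. Both proofs are in Appendix~\ref{app:stable}.
\end{proof}

The \emph{light procedure} samples $\cR$ and forms $g$, which is monotone, submodular and at most $f$. It takes a grid on $[\lambda_0,\lambda_1]$ that includes the endpoints and has spacing at most $\eps/C$, with $C$ from Lemma~\ref{lem:stable}. For each grid point, it performs one buying run and $n^2$ certifying runs with independent labels. It returns the most valuable set $S$ among $\emptyset$ and the sets $S_K$ of cost at most $b+2\eps$. It also returns the family $\cB$ consisting of $\emptyset$ and all the sets $T_k\cup R_l$.

\begin{lemma}\label{lem:light}
There is $\delta^*=\delta^*(\eps)\in(0,1]$ such that the following holds on every $\delta$-light instance with $\delta\le\delta^*$. There is a number $\Gamma\ge0$, depending on $\cR$ but not on the costs or labels, with
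\[
\E[f(S)\mid\cR]\ge(\rho-\eps)\Gamma-O(\eps),\qquad
\E\big[\big((\Lambda^{0*}(\cB)-\Gamma)^+\big)^2\big]\le C\delta .
\]
\end{lemma}
\begin{proof}
Let $Y=\sum_{i:u_i\le1}w_i$. Then $\E Y\le W$, $\E Y^2\le W^2+W$, $g(S_K)\le Y$ and $\Lambda^{0*}(\{\emptyset\})\le Y+\eps$. If $\cR$ fails the conclusion of Lemma~\ref{lem:smooth}, set $\Gamma=0$. This event contributes at most $C\delta$ to the second expectation. From now on, fix any other $\cR$.

Since $Z\ge0$, Lemma~\ref{lem:runs} gives $\E c(S_K)\le\eps$ at $\lambda=\lambda_1$. Let $\lambda$ be the smallest grid point with $\E c(S_K)\le b+\eps$. By Lemma~\ref{lem:stable}, either $\lambda=\lambda_0$ or $\E c(S_K)\ge b$. In both cases, $\lambda(b-\E c(S_K))\le e^\kappa\eps$. Set
\[
\Gamma=\eps+\frac{\E Z+\lambda b}{\beta-1}.
\]
Lemma~\ref{lem:runs} now gives $\E g(S_K)\ge(1-1/\beta)\Gamma-O(\eps)$. By Chebyshev's inequality, $c(S_K)>b+2\eps$ has probability at most $C\delta$. By Cauchy--Schwarz, discarding $S_K$ on this event loses at most $\sqrt{C\delta\,\E Y^2}$, which is at most $\eps$ for small $\delta^*$. This proves the first claim.

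Define $\widehat Z$ as we defined $Z$, with the averages over the $n^2$ certifying runs in place of $\E_\theta$. Average the expressions in \eqref{eq:LP} for the sets $T_k\cup R_l$, uniformly over $l$ and the runs, and with weights $\Delta\beta_k/(\beta-1)$ over $k$. Using $0\le y_i\le1$ and $\sum_ic_iy_i\le b$, we get
\[
\Lambda^{0*}(\cB)\le\eps+\frac{\widehat Z+\lambda b}{\beta-1}.
\]
The samples for $\bar g_0$ lie in $[0,e^\kappa n\delta]$, and those for each $\bar g_i$ lie in $[0,e^\kappa\delta]$. Hence $\|\widehat Z-Z\|_2\le2e^\kappa\delta$. Together with $\operatorname{Var}Z\le C\delta$, this proves the second claim.
\end{proof}

\subsection{Extending to all instances}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale the costs so that $b=1$. The number $\nu=\max_if(\{i\})\Pr[c_i\le1]$ satisfies $\nu\le\opt\le n\nu$, and we may assume $\nu>0$. The algorithm tries each unit of value $2^j\nu$, $0\le j\le\lceil\log_2n\rceil$, and keeps the best solution and the smallest bound. Feasibility, validity of the bound and the running time will not depend on the unit. So we may analyze the unit for which $1/2\le\opt\le1$.

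We first describe an experiment with two independent cost vectors $c$ and $c^\circ$, each with the given law. It also uses an independent pool $Q$, which contains each element independently with probability $\eps$.

\medskip\noindent\textbf{Pruning.}
Start with $I=\emptyset$ and scan $i=1,\dots,n$. Let $m_i=\min\{f_I(i),1\}$ for the current $I$, and add $i$ if $i\in Q$ and $c_i^\circ\le\eps^2m_i$. Abort as soon as $m(I)>1/\eps$. After a complete scan, we have $c^\circ(I)\le\eps$, and we put
\[
w_i=f_I(i),\qquad\bar w_i=\min\{w_i,1\},\qquad z_i=\min\{1,\bar w_i/(\eps a_i)\}.
\]
Call the scan \emph{good} if it is complete and $\sum_iz_i\bar w_i\le W$.

An aborted scan has $c^\circ(I)\le\eps^2(1/\eps+1)\le1$ and $f(I)>1/\eps$. Since $\opt\le1$, this has probability at most $\eps$. Scanning $i$ increases $m(I)$ by $\eps m_i\min\{1,\eps^2m_i/a_i\}$ in conditional expectation. On a complete scan $m_i\ge\bar w_i$, so this quantity is at least $\eps^4z_i\bar w_i$. As $m(I)\le2/\eps$ always,
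\[
\E\Big[\mathbf 1_{\rm complete}\sum_iz_i\bar w_i\Big]\le2\eps^{-5}=\eps W .
\]
Thus the scan is good with probability at least $1-2\eps$, independently of $c$. If it is not good, set $I=T=\emptyset$ and take $\Lambda$ from (F2) for the costs $c$. This case contributes at most $8\eps$ to $\E\Lambda$.

\medskip\noindent\textbf{Branching.}
Fix a good $I$ and delete the elements with $w_i=0$. Let $\delta_0=\delta^*$, and choose $\delta_{j+1}\in(0,\delta_j/2]$ with $C\delta_{j+1}e^{W/\delta_j}\le\eps^2$, where $C$ is from Lemma~\ref{lem:light}. For some $j\le W/\eps$, the elements with $\delta_{j+1}<w_i\le\delta_j$ have $\sum z_iw_i\le\eps$. Call them \emph{medium}, those with larger weights \emph{large}, and the others \emph{small}.

Call $i$ a \emph{candidate} if $c_i\le\bar w_i/\eps$, which has probability $z_i$. A non-candidate with $c_i\le1$ has $w_i<\eps c_i$. Enumerate the sets $X$ of large candidates with $c(X)\le1$. Their expected number is at most $\prod_{i\text{ large}}(1+z_i)\le e^{W/\delta_j}$, which is bounded in terms of $\eps$.

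For each $X$, the function $f_{I\cup X}$ on the small elements, with weights $w_i$ and budget $1-c(X)$, is $\delta_{j+1}$-light. The light procedure gives a set $S_X$ and a unified bound $\Lambda_X$. Let $T$ be the set $X\cup S_X$ that maximizes $f(I\cup T)$, so that $c(T)\le1+2\eps$. Define
\[
\Lambda=\max_X\big(f(I\cup X)+\Lambda_X\big)+w(\text{medium candidates})+\eps .
\]
This is an upper bound on $f(OPT)$ for the costs $c$. To see this, take $X$ to be the large candidates in $OPT$. The non-candidates in $OPT$ have total weight at most $\eps$, and the claim follows from submodularity.

Let $\Gamma_X$ be the number from Lemma~\ref{lem:light}. Conditioning on the large costs and on all the lists $\cR$ gives
\[
\E f(I\cup T)\ge(\rho-\eps)\,\E\max_X\big(f(I\cup X)+\Gamma_X\big)-O(\eps).
\]
By the same lemma and the choice of $\delta_{j+1}$,
\[
\E\max_X(\Lambda_X-\Gamma_X)^+\le\Big(\E\sum_X\big((\Lambda_X-\Gamma_X)^+\big)^2\Big)^{1/2}\le\eps .
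\]
The medium candidates have expected weight at most $\eps$. Averaging over all scans, we obtain
\begin{equation}\label{eq:ideal}
\E f(I\cup T)\ge(\rho-\eps)\,\E\Lambda-O(\eps).
\end{equation}

\medskip\noindent\textbf{Using the true costs.}
The algorithm performs the experiment twice. To obtain the bound, it uses the true costs as $c$, samples $c^\circ$ and $Q$, and outputs $\Lambda$.

To obtain the solution, it multiplies each true cost by $1+3\eps$. If the result exceeds $a_i$, it marks $i$ as void and redraws that cost uniformly from $[0,a_i]$. The resulting vector $\tilde c$ has the original law and is independent of the marks, each of which has probability at most $3\eps$. The algorithm samples $Q$, uses $\tilde c_i$ as $c^\circ_i$ for $i\in Q$ and as $c_i$ for $i\notin Q$, and samples the remaining coordinates afresh. This reproduces the law of the experiment. It outputs the set $S$ of non-void elements of $I\cup(T\setminus Q)$.

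We have $\tilde c(S)\le1+3\eps$, so $S$ is feasible for the true costs. The event that the scan ends with a given good $I$ imposes a separate condition on each element. Given this event, each $i\notin I$ lies in $Q$ with probability at most $\eps$, and $Q$ is independent of $T$. Two applications of (F1) give $\E f(S)\ge(1-4\eps)\,\E f(I\cup T)$. Since $\E\Lambda\ge1/2$, inequality \eqref{eq:ideal} yields $\E f(S)\ge(\rho-O(\eps))\,\E\Lambda$.

Finally, suppose that $f(\{i\})\le\delta^*\opt$ for all $i$. Then $f_I$ is already $\delta^*$-light after a good scan. We skip the branching, apply the light procedure to $f_I$, and add $I$ to each of its base sets. Lemma~\ref{lem:light} gives \eqref{eq:ideal} for the resulting bound $\Lambda^{0*}$, provided $C\delta^*\le\eps^2$. We let $\cB$ contain these base sets for all units of value, together with the set from (F2).
\end{proof}

\section{Tightness}\label{sec:tight}

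We recall the stronger bounds of~\cite{ZTT}. The \emph{removing} strategy subtracts $\sum_{i\in S}f_{V\setminus\{i\}}(i)(1-y_i)$ from the expression for $S$ in \eqref{eq:LP}. The \emph{slicing} strategy orders the elements, with prefixes $V_j$. It replaces $\sum_jf_S(j)y_j$ by the largest sum $\sum_jv_j$ subject to $0\le v_j\le f_S(j)y_j$ and $\sum_{k\le j}v_k\le f_S(V_j)$ for all $j$. The bound $\Lambda^{3*}$ uses both strategies.

\begin{theorem}\label{thm:tight}
\begin{itemize}
\item[(a)] There are instances with $U(0,1)$ costs and singleton values $O(1/n)$ for which $\opt=\rho+o(1)$ and $\E\Lambda^{3*}(2^V)\ge1-o(1)$. This holds even if each base set uses its own order.
\item[(b)] With $U(0,1)$ costs, no algorithm making $2^{o(n)}$ value queries in expectation guarantees $\E f(S)\ge(\sqrt2-\frac12+\eps)\,\opt$ for a fixed $\eps>0$.
\item[(c)] With $U(1,5)$ costs, no algorithm making polynomially many value queries guarantees $\E f(S)\ge(1-1/e+\eps)\,\opt$ for a fixed $\eps>0$.
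\end{itemize}
\end{theorem}
\begin{proof}
With $U(0,1)$ costs, the $xn$ cheapest elements cost $(x^2/2+o(1))n$, uniformly in $x$, with probability $1-o(1)$.

(a) Let $f(S)=1-(1-|S|/n)^{1/p}$ and $b=pn/2$. The budget buys $(s+o(1))n$ elements, so $\opt\to1-(1-s)^{1/p}=\rho$. With probability $1-o(1)$, a constant vector $y$ with entries $p-o(1)$ is feasible. For every $S$, writing $x=|S|/n$,
\begin{equation}\label{eq:one}
f(S)+\sum_if_S(i)y_i=1-(1-x)^{1/p}+p(1-x)\cdot\tfrac1p(1-x)^{1/p-1}+o(1)=1+o(1),
\end{equation}
uniformly in $S$. Removing subtracts at most $n\cdot n^{-1/p}=o(1)$.

For slicing, choose $v_j=\min\{f_S(j)y_j,\ f_S(V_j)-\sum_{k<j}v_k\}$ in order. Let $j$ be the last index at which the second term attains the minimum, or $0$ if there is none. Then
\[
f(S)+\sum_kv_k=f(S\cup V_j)+\sum_{k>j}f_S(k)y_k .
\]
This is at least the left side of \eqref{eq:one} for the set $S\cup V_j$.

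(b) We use the hidden partition technique of~\cite{FMV,Von}. Let $n$ be even, let $X$ be a uniformly random half of $V$, and let $b=n/4$. For a small constant $\eta>0$, put $x=2|S\cap X|/n$, $y=2|S\setminus X|/n$ and
\[
f(S)=x+y-\tfrac14(x+y)^2+\tfrac14\big((|x-y|-\eta)^+\big)^2 .
\]
Both partial derivatives are at least $1-\max\{x,y\}$ and are non-increasing in both variables. So $f$ is monotone and submodular. With probability $1-o(1)$, the budget buys all but $o(n)$ elements of $X$. Hence $\opt\ge1-\eta/2-o(1)$.

Call $S$ balanced if $|x-y|\le\eta$. Then $f(S)=f_0(S):=1-(1-|S|/n)^2$. By Hoeffding's inequality, a fixed set is unbalanced with probability at most $2e^{-\eta^2n/8}$. By Markov's inequality, we may truncate the algorithm after $2^{o(n)}$ queries at a loss of $o(1)$. Fix its coins and the costs, and run it on $f_0$. With probability $1-o(1)$ over $X$, all its queries and its output are balanced, so it behaves identically on $f$. Feasible sets have at most $(1/\sqrt2+o(1))n$ elements with probability $1-o(1)$. For some $X$, its expected value is therefore at most $1-(1-1/\sqrt2)^2+o(1)=\sqrt2-\frac12+o(1)$.

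(c) Take an instance with $m$ elements and cardinality bound $k\le m$. Replace each element by $m^2$ interchangeable copies, and set $b=k+1/2$. Every feasible set has at most $k$ elements. With probability $1-o(1)$, every element has a copy of cost at most $1+1/(2k)$, so every $k$ original elements can be bought. The claim follows from the $1-1/e$ query bound for the cardinality problem~\cite{NW78,Von}.
\end{proof}

Part (a) and Theorem~\ref{thm:main} show that, for uniform costs and small element values, the ratio guaranteed by the unified bounds is exactly $\rho$. Part (c) shows that the cost settings of~\cite{ZTT} differ sharply in the worst case, although they behave alike on the datasets tested there.

\section{Conclusion}\label{sec:con}

Uniform random costs raise the ratio that can be attained and certified for MSMK from $1-1/e$ to $0.914$, with no further assumption on the function or the budget. We have not closed the gap between $0.91417\ldots$ and $0.91421\ldots$ for methods outside the bounds of~\cite{ZTT}. The constants in our running time grow as a tower in $1/\eps$ because of the branching step, so the algorithm is not meant for practical use. It also remains to determine the exact ratio of the ordinary greedy algorithm in this model, and the thresholds for other cost distributions.

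\appendix

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Let $\ell=pt$, $\sigma=1-e^{-\ell}\in(0,s]$ and $\zeta=\sigma'/\sigma=p(1-\sigma)/\sigma$. Define
\[
B=\frac{2(\sigma/s-\ell/L)}{\sigma(1-\sigma)},\qquad
D=\frac{\sigma^2-(\ell-\sigma)/L}{(1-\sigma)^2},\qquad
A=\frac s\sigma-\frac{B\zeta}2 .
\]
Put $G=B+2D-2$ and $H=pB/\zeta=B\sigma/(1-\sigma)$. Since $\ell/\sigma$ increases to $L/s$, we have $B,H\ge0$.

By \eqref{eq:const}, $2/s=2+1/L$. This gives the stated values at $t=\kappa$. Substitution and differentiation also give
\begin{align}
(1-\sigma)G&=B-\frac2s+\frac1{L(1-\sigma)},\qquad D'=pH,\label{eq:id1}\\
\sigma B'&=2s-\frac{2p}{L(1-\sigma)}-pB(1-2\sigma).\notag
\end{align}
In particular, $D$ increases from $D(0^+)=0$ to $D(\kappa)=1$. Adding $2\sigma A=2s-pB(1-\sigma)$ to the last equation and using \eqref{eq:id1} yields the first identity below. Differentiating $A$, with $\zeta'=-p\zeta/\sigma$, then yields the second:
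\begin{equation}\label{eq:id2}
2A+B'=(3H-2G)\zeta,\qquad A'=(G-H)\zeta^2 .
\end{equation}

We claim that $G\le H/2$. By \eqref{eq:id1} and the definition of $B$, this is equivalent to
\[
\psi(\sigma):=\frac{(2-\sigma)\ell}{\sigma}-1-\frac{L\sigma}s\ \ge\ 0 .
\]
The function $\psi$ is convex, because $(2-\sigma)\ell/\sigma=2+\sum_{k\ge2}\frac{k-1}{k(k+1)}\sigma^k$. By \eqref{eq:const}, $\psi(s)=0$, and the slope of $\psi$ at $s$ is $\frac{2-3s}{2s(1-s)}<0$. So $\psi\ge0$ on $(0,s]$, as claimed.

Now let $q>0$, and put $v_0=\zeta x$ and $\pi=q/p$. Since $p>1/2$, we have $0<\pi\le2$. Also $D'm\ge Hv^2/\pi$. By \eqref{eq:id2}, the left side of \eqref{eq:drift} is at most
\[
G(v-v_0)^2-H\Big(v_0^2-(3-\pi)v_0v+\frac{v^2}\pi\Big).
\]
The bracket equals
\[
\frac12(v-v_0)^2+\frac{2-\pi}{2\pi}(v-\pi v_0)^2+\frac12(1-\pi)^2v_0^2 .
\]
Hence the whole expression is at most $(G-H/2)(v-v_0)^2\le0$. If $q=0$, then $v=0$, and \eqref{eq:drift} is the same inequality as for $q=1$, $v=0$. \qed

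\section{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

Here $C_0$ denotes constants that depend on $\eps$ but not on $N$ or $K$. The constants $C_N$ may also depend on $N$.

\medskip\noindent\textbf{Part (i).}
We have $r(y_k,\xi_{k-1})\le\int e^{Ny_k}(1-\xi_{k-1})$. So \eqref{eq:rule} gives $0\le\xi_k-\xi_{k-1}\le\Delta e^N(1-\xi_{k-1})$. For $\Delta e^N<1$, it follows that $1-\xi_K\ge(1-\Delta e^N)^K>0$. Each $\xi_k$ is therefore a smooth function of $(\mu,h_1,\dots,h_{k-1})$ on a compact box, and hence Lipschitz.

\medskip\noindent\textbf{One round.}
Fix $k$. Write $y=y_k$, $\xi=\xi_{k-1}$, $x=x_{k-1}$, $\varphi=\varphi_k$, $v=r(y,\xi)$, $m=m(y,\xi)$ and $q=\int y\varphi\in[0,1]$. Define $\tau$ by $\varphi=e^{N(y-\tau)}(1-\xi)$. The inequalities $z^+\le e^z$ and $z^+e^{-z}\le1$ give
\begin{equation}\label{eq:soft}
\int(y-\tau)^+dP\le\frac1N,\qquad\int(\tau-y)^+\varphi\le\frac1N .
\end{equation}
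Thus $q\ge\tau-1/N$, and $\tilde v=\int\min\{y,q\}\,dP$ lies in $[v-2/N,v]$. The function $J(u)=\int_0^u\min\{y,q\}\,dP$ is at most $qP(u)$, so
\[
\tilde v^2=\int2J\,dJ\le qm .
\]

Move $\xi$ in the direction $\varphi$, with $y$ fixed. The derivatives of $x$ and $r$ are $1$ and $-q$. The derivative of $m$ is
\[
-2\int\Big(P(u)y(u)+\int_u^1y\,dP\Big)\varphi(u)\,du .
\]
By \eqref{eq:soft}, $\int_0^uy\,dP\le\tau P(u)+1/N$. So the bracket is at least $v-(\tau-y(u))^+-1/N$, and the derivative of $m$ is at most $-2v+4/N$.

The update \eqref{eq:rule} moves $(\xi,t)$ by $\Delta(v\varphi,1)$. Since $0\le D\le1$, the derivative of $\Phi$ in the direction $(v\varphi,1)$ is at most the left side of \eqref{eq:drift} plus $4/N$. Replacing $v$ by $\tilde v$ changes that expression by at most $C_0/N$, because $t\ge\eps$ and $x,v,q\in[0,1]$. Lemma~\ref{lem:pot} then applies. The coefficient of $h_k$ in $\Psi_k(y_k)$ is zero, since $x_k-x_{k-1}=\Delta v$. By Taylor's theorem,
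\begin{equation}\label{eq:step}
\Psi_k(y_k)-\Psi_{k-1}(y_k)\le\frac{C_0}{NK}+\frac{C_N}{K^2}.
\end{equation}

\medskip\noindent\textbf{Part (ii).}
Let $\Omega_k=\sum_y\exp(\sqrt K\,\Psi_k(y))$, where the sum is over the zero-one profiles. Since $\Psi_0(y)=-\mu D(\eps)\int2uy\le0$, we have $\Omega_0\le2^N$. The increment $\Psi_k-\Psi_{k-1}$ is at most $C_N/K$ in absolute value. It is affine in $y$, so its weighted average is its value at $y_k$. For large $K$, we use \eqref{eq:step} and $e^z\le1+z+z^2$ for $|z|\le1$ to get
\[
\ln\Omega_k-\ln\Omega_{k-1}\le\frac{C_0}{N\sqrt K}+\frac{C_N}K .
\]
Summing over $k$ gives $\Psi_K(y)\le C_0/N+C_N/\sqrt K$ for every zero-one profile $y$. Since $\Phi(y,\xi_K,\kappa)=x_K^2$ and $\xi_{k-1}\le\xi_k$, this implies
\[
\int y(u)\Big(\Delta\sum_kh_k(1-\xi_k(u))-2\mu u\Big)du
\le\sum_kh_k(x_k-x_{k-1})-\mu x_K^2+\frac{C_0}N+\frac{C_N}{\sqrt K}.
\]
The bracket varies by at most $2\mu/N$ on each of the $N$ intervals. So the best $y$ comes within $2\mu/N$ of the integral of its positive part. Choosing first $N$ and then $K$ large makes the total error at most $\eps/W$. \qed

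\section{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:stable}}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $R(\tau)$ contain each $i$ independently with probability $1-e^{-\tau z_i}$. Each $R_l$ is an independent copy of $R=R(\tau)$, where $\tau$ is uniform on $[0,\eta]$ and $\eta=\eps/(2W)$. Then $\E f(R)\le\eps/2$.

Fix $S$ and $j\notin S$. We have
\[
-\frac d{d\tau}\E f_{S\cup R(\tau)}(j)=\sum_iz_i\,\E\big[f_{S\cup R(\tau)}(j)-f_{S\cup R(\tau)\cup\{i\}}(j)\big].
\]
The left side has integral at most $w_j$. Each bracket is non-negative and, for $i\ne j$, symmetric in $i$ and $j$. Therefore the random variable
\[
\sum_{i\ne j}z_i\big(f_{S\cup R}(i)-f_{S\cup R\cup\{j\}}(i)\big)
\]
lies in $[0,nw_j]$ and has mean at most $w_j/\eta$.

Apply Hoeffding's inequality to these at most $n2^n$ variables and to $f(R)\in[0,n]$. With $M=O(n^2(n+\log(1/\delta))/\eps^2)$ samples, with probability at least $1-\delta$, we have $\frac1M\sum_lf(R_l)\le\eps$ and
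\[
\sum_{i\ne j}z_i\big(g_S(i)-g_{S\cup\{j\}}(i)\big)\le(1+1/\eta)\,w_j\qquad\text{for all }S\text{ and }j\notin S.
\]
Passing from each of $S$ and $S'$ to $S\cup S'$, one element at a time, gives \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Couple two runs of the same kind, with multipliers $\lambda,\lambda'$ and the same labels. For either kind, denote their chains by $(S_k)$ and $(S'_k)$. We consider two situations. In the first, all costs agree, and we set $d_0=0$. In the second, $\lambda=\lambda'$ and one cost $c_j$ is redrawn for the second run. We then set $d_0=w_j$ if $\min\{u_j,u_j'\}\le1$, and $d_0=0$ otherwise. Below, $i$ ranges over the elements other than $j$.

Let $d_k$ be $d_0$ plus the total weight of the elements $i$ that lie in $S_l\triangle S_l'$ for some $l\le k$. Then $w(S_l\triangle S_l')\le d_k$ for $l\le k$.

Condition on the data of $j$ and on both chains through round $k-1$. This imposes a separate condition on each pair $(u_i,\theta_i)$, so these pairs remain independent. Only an element $i\notin S_{k-1}\cup S'_{k-1}$ can contribute to $d_k-d_{k-1}$. By Lemma~\ref{lem:rule}(i), its pair has conditional density at most $Cz_i$, and it joins exactly one run in round $k$ with probability at most
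\[
Cz_i\|\xi_{i,k}-\xi'_{i,k}\|_\infty\le Cz_i\Big(|\lambda-\lambda'|+\frac1{w_i}\sum_{l<k}|g_{S_l}(i)-g_{S'_l}(i)|\Big).
\]
By \eqref{eq:smooth}, the conditional mean of $d_k-d_{k-1}$ is at most $C(|\lambda-\lambda'|+d_{k-1})$. This difference is a sum of independent terms in $[0,\delta]$, so its conditional variance is at most $\delta$ times its conditional mean.

A chosen element costs at most $1/\eps$ times its weight, so the costs of two buying runs differ by at most $d_K/\eps$. In the first situation, induction over the $K$ rounds gives $\E d_K\le C|\lambda-\lambda'|$. This is the Lipschitz claim. In the second situation,
\[
\E d_k\le C\,\E d_{k-1},\qquad\E d_k^2\le C\big(\E d_{k-1}^2+\delta\,\E d_{k-1}\big).
\]
Since $\E d_0\le2z_jw_j$ and $d_0\le\delta$, we get $\E d_K\le Cz_jw_j$ and $\E d_K^2\le C\delta z_jw_j$. The Efron--Stein inequality bounds a variance by half the sum, over $j$, of the expected squared change when coordinate $j$ is redrawn. It gives $\operatorname{Var}c(S_K)\le C\delta$.

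It remains to treat $Z$, for which we use certifying runs. Elements with $u_i>1$ contribute nothing to the sum in $Z$. So redrawing $c_j$ changes $Z$ by at most $C\,\E_\theta[d_K+\sum_kY_k]$, where
\[
Y_k=\sum_{i\notin S_k\cup S'_k,\ u_i\le1}|g_{S_k}(i)-g_{S'_k}(i)| .
\]
Given the data of $j$ and both chains through round $k$, this is a sum of independent terms in $[0,\delta]$. Its conditional mean is at most $Cd_k$, by \eqref{eq:smooth}. Hence $\E Y_k^2\le C(\E d_k^2+\delta\,\E d_k)\le C\delta z_jw_j$. Jensen's inequality and the Efron--Stein inequality give $\operatorname{Var}Z\le C\delta$.
\end{proof}

\end{document}
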